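# A Short Proof of Linear Convergence for Distributed Variable Sample-Size Gradient-Response in Stochastic Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Shanbhag showed that players on a graph can compute the equilibrium of a strongly monotone stochastic aggregative game at a linear rate, by increasing both the batch-size and the number of consensus steps. We give a short, self-contained proof. (i) We analyze the centralized gradient-response scheme under a geometrically decaying bias. (ii) We show that the distributed scheme has such a bias: the players' estimates grow at most linearly, so the current consensus phase alone makes them accurate. No transition matrices or sums over earlier consensus phases are needed. (iii) We recover the original rate and complexity statements with a smaller constant, and extend them to twice the range of step sizes.

## I. Introduction

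In a Nash game, each of several players minimizes a cost that also depends on the decisions of the others. We consider $N$ players, of whom the $i$th solves

$$
\min_{x_i\in\mathbb R^{n_i}}\ f_i(x_i,x_{-i})+r_i(x_i),\qquad f_i(x)\triangleq\mathbb E[\psi_i(x;\xi)].
$$

Here $x_{-i}$ collects the rivals' strategies, $f_i$ is smooth and accessible through sampled gradients, and $r_i$ is convex. A Nash equilibrium (NE) is a profile $x^*$ that solves all $N$ problems simultaneously. In an *aggregative* game, the costs are coupled only through $\bar x\triangleq\sum_i x_i$, which the players must estimate by communicating over a graph.

Our focus is the main theorem of Lei and Shanbhag [1, Th. 3]: *the distributed variable sample-size proximal gradient-response (VS-PGR) scheme converges linearly in mean square.* We also recover its centralized counterpart and the complexity bounds [1, Ths. 1, 2, 4]. The best-response scheme of [1] is a separate result and is not treated here.

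**Prior research.** Three lines of work are relevant.

(i) *Variable sample-size schemes.* Growing batches were used to obtain linear rates in optimization in [3], and proximal gradient methods with decaying errors were analyzed in [4]. The schemes studied here are from [1]. The longer paper [2] adds extensions, such as state-dependent noise, that we do not consider. The proof in [1] expands the consensus error over the entire history using transition matrices. It then estimates $\sum_{s=1}^k\beta^{\tau_s+\dots+\tau_k}$, whose exponents are quadratic in $s$, and carries the resulting two-term bound through the mean-square recursion.

(ii) *Distributed schemes for aggregative games.* Koshal, Nedić and Shanbhag [5] used aggregate tracking in such games, together with the conservation identity in (6) below. For deterministic games, linear rates have since been obtained through coupled error recursions [6] and singular perturbation arguments [7]. These concern other algorithms and do not yield [1, Th. 3], whose step size is independent of the graph.

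(iii) *Multi-step consensus.* The closest antecedent of our argument is due to Chen and Ozdaglar [8]. In deterministic distributed optimization, they view their method as an inexact centralized one. They control its error by multiplying a polynomial bound on the iterates by the geometric gain of one consensus phase. We borrow this idea.

**Novelty and Contributions.**

(i) *VS-PGR.* Section II gives the standard contraction argument, also used in [1], [2], with a bias term included (Th. 1).

(ii) *Distributed VS-PGR.* The simplification is in Section III. For the aggregate tracker, the polynomial bound needed in the approach of [8] is just the triangle inequality (Lemma 1). This crude bound replaces the whole analysis of the consensus history, yet suffices for the theorem of [1] with its stated constants (Th. 2) and for a sharper version (Cor. 1).

**Notation:** Norms are Euclidean, $r(x)\triangleq\sum_i r_i(x_i)$, and $\mathcal F_k\triangleq\sigma\{x_0,\dots,x_k\}$. The map $\mathrm{prox}_{\alpha r}(x)\triangleq\arg\min_y\{r(y)+\|y-x\|^2/(2\alpha)\}$ acts player by player and is nonexpansive. We use the inequality $ue^{-u}\le 1/e$ in the form

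$$
s\,a^s\le\frac{b^s}{e\ln(b/a)}\qquad(0<a<b,\ s\ge0),\tag{1}
$$

obtained by setting $u=s\ln(b/a)$.

## II. Variable Sample-Size Gradient Response

### A. VS-PGR with a bias

**Assumption 1.**

(a) Each $r_i$ is proper, lower semicontinuous and convex, with domain $\mathcal R_i$. Write $\mathcal R\triangleq\prod_i\mathcal R_i$.

(b) For fixed feasible rival strategies, the smooth cost of player $i$ is $C^1$ and convex in $x_i$ on an open set containing $\mathcal R_i$.

(c) The concatenated gradient map $G(x)\triangleq(\nabla_{x_i}f_i(x))_{i=1}^N$ is $\eta$-strongly monotone and $L$-Lipschitz on $\mathcal R$, where $0<\eta\le L$.

Fix $\alpha\in(0,2\eta/L^2)$ and put $q\triangleq1-2\alpha\eta+\alpha^2L^2\in[0,1)$. The players' optimality conditions read $-G(x^*)\in\partial r(x^*)$, or equivalently

$$
x^*=\mathrm{prox}_{\alpha r}[x^*-\alpha G(x^*)].\tag{2}
$$

Expanding the square and using (c) gives

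$$
\|x-y-\alpha(G(x)-G(y))\|^2\le q\|x-y\|^2\qquad(x,y\in\mathcal R).\tag{3}
$$

Banach's fixed-point theorem therefore gives a unique NE. (If $\mathcal R$ is not closed, extend $G$ to its closure by continuity; the proximal map still takes values in $\mathcal R$.) The rate proofs use $x^*$ only through (2).

Starting from $x_0\in\mathcal R$, consider

$$
x_{k+1}=\mathrm{prox}_{\alpha r}\big[x_k-\alpha(G(x_k)+b_k+w_k)\big],\tag{4}
$$

where $w_k$ is the sampling error of a batch of size $N_k$ and $b_k$ is a bias. Centralized VS-PGR is the case $b_k=0$.

**Assumption 2.** For some $\rho\in(0,1)$, we have $N_k=\lceil\rho^{-(k+1)}\rceil$, and the following hold almost surely for all $k\ge0$.

(a) $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[\|w_k\|^2\mid\mathcal F_k]\le\nu^2/N_k$.

(b) The bias $b_k$ is $\mathcal F_k$-measurable and $\|b_k\|\le B\rho^{k+1}$. If $B>0$, then $\mathcal R$ has diameter at most $D<\infty$. If $B=0$, boundedness is not required and we read $DB$ as $0$.

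### B. Rate analysis

**Theorem 1 (Linear rate of VS-PGR with a bias).** Let Assumptions 1 and 2 hold, let $\alpha\in(0,2\eta/L^2)$, and suppose $\mathbb E[\|x_0-x^*\|^2]\le C$. Fix any $p\in[q,1)$ and set

$$
c\triangleq\alpha^2\nu^2+2\alpha DB+\alpha^2B^2\rho,\qquad t\triangleq\frac{\min\{p,\rho\}}{\max\{p,\rho\}}.
$$

The iterates of (4) satisfy the following for every $k\ge0$.

(i) If $p\ne\rho$, then $\displaystyle\mathbb E[\|x_k-x^*\|^2]\le\Big(C+\frac{c}{1-t}\Big)\max\{p,\rho\}^k$.

(ii) If $p=\rho$ and $\tilde\rho\in(\rho,1)$, then $\displaystyle\mathbb E[\|x_k-x^*\|^2]\le\Big(C+\frac{c}{e\ln(\tilde\rho/\rho)}\Big)\tilde\rho^{\,k}$.

**Proof.** Let $h_k\triangleq x_k-x^*-\alpha(G(x_k)-G(x^*))$. By (3), $\|h_k\|^2\le p\|x_k-x^*\|^2$. In particular, $\|h_k\|\,\|b_k\|\le DB\rho^{k+1}$.

By (2), (4) and nonexpansiveness, $\|x_{k+1}-x^*\|\le\|h_k-\alpha b_k-\alpha w_k\|$. Since $h_k-\alpha b_k$ is $\mathcal F_k$-measurable and $w_k$ has conditional mean zero,

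$$
\begin{aligned}
\mathbb E[\|x_{k+1}-x^*\|^2\mid\mathcal F_k]
&\le(\|h_k\|+\alpha\|b_k\|)^2+\alpha^2\nu^2\rho^{k+1}\\
&\le p\|x_k-x^*\|^2+c\rho^{k+1}.
\end{aligned}
$$

Taking expectations and iterating,

$$
\mathbb E[\|x_k-x^*\|^2]\le Cp^k+c\sum_{s=1}^kp^{k-s}\rho^s.
$$

If $p\ne\rho$, the sum is at most $\max\{p,\rho\}^k\sum_{j\ge0}t^j$, which gives (i). If $p=\rho$, it equals $k\rho^k$, and (1) gives (ii). $\square$

The case $B=0$, $p=q$ is exactly [1, Th. 1].

## III. Distributed VS-PGR for Aggregative Games

Now all strategies have the same dimension, and the smooth cost of player $i$ has the form $f_i(x_i,\bar x)$. Let $g_i(x_i,y)$ be that player's gradient with $y$ substituted for the aggregate, so that

$$
G(x)=(g_i(x_i,\bar x))_{i=1}^N.
$$

In [1], these two maps are written $\nabla_{x_i}f_i(x_i,y)$ and $\phi(x)$.

### A. Algorithm design

Let $A=[a_{ij}]$ be the nonnegative weight matrix of the communication graph. Player $i$ keeps an estimate $v_{i,k}$ of $\bar x_k/N$.

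**Algorithm 1 (Distributed VS-PGR [1], [2]).** Start with $v_{i,0}=x_{i,0}\in\mathcal R_i$. At iteration $k\ge0$, each player performs two steps.

*Consensus.* Average with neighbors $\tau_k$ times, obtaining

$$
\hat v_{i,k}=\sum_j[A^{\tau_k}]_{ij}\,v_{j,k}.
$$

*Strategy update.* Let $w_{i,k}$ be the error of an average of $N_k$ sampled gradients at $(x_{i,k},N\hat v_{i,k})$, and set

$$
\begin{aligned}
x_{i,k+1}&=\mathrm{prox}_{\alpha r_i}\big[x_{i,k}-\alpha\big(g_i(x_{i,k},N\hat v_{i,k})+w_{i,k}\big)\big],\\
v_{i,k+1}&=\hat v_{i,k}+x_{i,k+1}-x_{i,k}.
\end{aligned}
$$

The last line is as in [2]. In [1] it is printed with $v_{i,k}$ in place of $\hat v_{i,k}$. Our proof covers both versions.

**Assumption 3.**

(a) Each $\mathcal R_i$ is compact. Put $M\triangleq\sum_i\max_{x_i\in\mathcal R_i}\|x_i\|$.

(b) The matrix $A$ is doubly stochastic, and $\theta>0$ and $\beta\in(0,1)$ satisfy

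$$
\big|[A^s]_{ij}-1/N\big|\le\theta\beta^s\qquad\text{for all } i,j\text{ and }s\ge1.\tag{5}
$$

(c) For each $x_i\in\mathcal R_i$, the map $g_i(x_i,\cdot)$ is $L_i$-Lipschitz on a set containing $\bar{\mathcal R}\triangleq\sum_j\mathcal R_j$ and the query points $N\hat v_{i,k}$. Put $\ell\triangleq(\sum_iL_i^2)^{1/2}$.

(d) Almost surely, $\mathbb E[w_{i,k}\mid\mathcal F_k]=0$ and $\mathbb E[\|w_{i,k}\|^2\mid\mathcal F_k]\le\nu_i^2/N_k$. Put $\nu^2\triangleq\sum_i\nu_i^2$.

Condition (c) is stated in [1] on $\bar{\mathcal R}$, but is applied there at the query points as well. Remark 1 shows that this reading is necessary.

The theorem of [1] is formulated in terms of constants satisfying (5), and we allow any such pair. One exists whenever $A$ is symmetric and stochastic and the graph is connected, with each player its own neighbor as in [2]. Indeed,

$$
z^T(I\mp A)z=\tfrac12\sum_{i,j}a_{ij}(z_i\mp z_j)^2
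$$

is then positive for every nonzero $z\perp\mathbf 1$, with either sign. Hence $\sigma\triangleq\|A-\mathbf 1\mathbf 1^T/N\|<1$, and (5) holds with $\theta=1$ and any $\beta\in(\sigma,1)$.

### B. Convergence analysis

Algorithm 1 is the scheme (4) with

$$
b_{i,k}\triangleq g_i(x_{i,k},N\hat v_{i,k})-g_i(x_{i,k},\bar x_k).
$$

It remains only to bound this bias.

**Lemma 1 (The current consensus phase suffices).** Let Assumption 3 hold, and take $\tau_k=k+1$ and $N_k=\lceil\rho^{-(k+1)}\rceil$ with $\rho\in(\beta,1)$. Then Assumption 2 holds with

$$
D=2M,\qquad B=\frac{2MN\theta\ell}{e\ln(\rho/\beta)}.
$$

**Proof.** Averaging with a doubly stochastic matrix preserves $\sum_jv_j$ and does not increase $\sum_j\|v_j\|$. Adding the increments $x_{j,k+1}-x_{j,k}$ changes the first sum by $\bar x_{k+1}-\bar x_k$ and the second by at most $2M$. Since $v_0=x_0$, either version of the algorithm satisfies

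$$
\sum_jv_{j,k}=\bar x_k,\qquad\sum_j\|v_{j,k}\|\le(2k+1)M.\tag{6}
$$

By (5) and (6),

$$
\|N\hat v_{i,k}-\bar x_k\|
=N\Big\|\sum_j\big([A^{k+1}]_{ij}-\tfrac1N\big)v_{j,k}\Big\|
\le2MN\theta\,(k+1)\beta^{k+1}.
$$

Assumption 3(c) and (1) now give

$$
\|b_k\|\le2MN\theta\ell\,(k+1)\beta^{k+1}\le B\rho^{k+1}.
$$

Finally, $b_k$ is a function of $x_0,\dots,x_k$, the diameter of $\mathcal R$ is at most $2M$, and Assumption 3(d) implies Assumption 2(a). $\square$

We can now prove the theorem of Lei and Shanbhag with their constants.

**Theorem 2 (Linear rate of Algorithm 1; [1, Th. 3]).** Let Assumptions 1 and 3 hold, and suppose $\mathbb E[\|x_0-x^*\|^2]\le C$. Run Algorithm 1 with $\tau_k=k+1$, $N_k=\lceil\beta^{-(k+1)/2}\rceil$ and $\alpha\in(0,\eta/L^2)$. Put $\varrho\triangleq1-2\alpha\eta+2\alpha^2L^2$ and

$$
C_1\triangleq M\theta\Big(1+2e\sqrt{1/\ln(\beta^{-1/2})}\Big),\qquad C_2\triangleq\frac{4M\theta}{\ln(1/\beta)},
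$$

$$
C_3\triangleq\alpha^2\nu^2+4\alpha MN\big(C_1\beta^{1/2}+C_2\big)\sum_iL_i+4\alpha^2N^2\big(C_1^2\beta^{3/2}+C_2^2\beta^{1/2}\big)\sum_iL_i^2.
$$

The following bounds hold for every $k\ge0$.

(i) If $\beta\ne\varrho^2$, then

$$
\mathbb E[\|x_k-x^*\|^2]\le\Big(C+\frac{C_3}{1-\min\{\varrho/\sqrt\beta,\sqrt\beta/\varrho\}}\Big)\max\{\varrho,\sqrt\beta\}^k.
$$

(ii) If $\beta=\varrho^2$ and $\tilde\varrho\in(\varrho,1)$, then

$$
\mathbb E[\|x_k-x^*\|^2]\le\Big(C+\frac{C_3}{e\ln(\tilde\varrho/\varrho)}\Big)\tilde\varrho^{\,k}.
$$

**Proof.** Lemma 1 with $\rho=\sqrt\beta$ gives $D=2M$ and $B=N\ell C_2/e$. Since $q\le\varrho<1$, Theorem 1 applies with $p=\varrho$. It gives both claims with $C_3$ replaced by

$$
c=\alpha^2\nu^2+\frac4e\,\alpha MNC_2\,\ell+\frac1{e^2}\,\alpha^2N^2C_2^2\beta^{1/2}\ell^2.
$$

As $\ell\le\sum_iL_i$, we have $c\le C_3$ term by term. $\square$

The constant $C_1$, which in [1] accounts for the consensus history, plays no role in the proof. Nor are the choices $\rho=\sqrt\beta$ and $p=\varrho$ needed: Lemma 1 and Theorem 1 directly give the following.

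**Corollary 1 (Sharper rate).** Let Assumptions 1 and 3 hold, and suppose $\mathbb E[\|x_0-x^*\|^2]\le C$. Take any $\alpha\in(0,2\eta/L^2)$ and $\rho\in(\beta,1)$. Then Algorithm 1 with $\tau_k=k+1$ and $N_k=\lceil\rho^{-(k+1)}\rceil$ satisfies the bounds of Theorem 1 with $p=q$ and with $B,D$ from Lemma 1.

Each bound above has the form $\mathbb E[\|x_k-x^*\|^2]\le H\gamma^k$ with $\rho\le\gamma<1$. Call a random profile $x$ an $\epsilon$-NE if $\mathbb E[\|x-x^*\|^2]\le\epsilon$.

**Corollary 2 (Iteration, oracle and communication complexity).** For such a bound and $\epsilon\in(0,H)$, put $K(\epsilon)\triangleq\ln(H/\epsilon)/\ln(1/\gamma)$ and $K\triangleq\lceil K(\epsilon)\rceil$. Then $x_K$ is an $\epsilon$-NE. To compute it, each player uses $K$ proximal evaluations and at most

$$
K+\frac{\rho^{-K}}{\rho\ln(1/\rho)}
$$

sampled gradients. Algorithm 1 uses $K(K+1)/2$ communication rounds.

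**Proof.** We have $H\gamma^K\le\epsilon$ and $\sum_{k<K}(k+1)=K(K+1)/2$. The sample bound follows from $\sum_{k<K}N_k\le K+\int_0^{K+1}\rho^{-s}\,ds$. $\square$

Since $\rho^{-K(\epsilon)}=(H/\epsilon)^{\ln(1/\rho)/\ln(1/\gamma)}$, this yields [1, Ths. 2 and 4], where $K(\epsilon)$ is treated as an integer. Choosing $\rho>\max\{q,\beta\}$ in Corollary 1 gives $\gamma=\rho$. The iteration, oracle and communication complexities are then $\mathcal O(\ln(1/\epsilon))$, $\mathcal O(1/\epsilon)$ and $\mathcal O(\ln^2(1/\epsilon))$.

**Remark 1 (The Lipschitz domain).** The query points can leave $\bar{\mathcal R}$, so hypotheses on $\bar{\mathcal R}$ alone cannot give convergence. For example, take two players and no noise, and let $r_1,r_2$ be the indicator functions of $[0,1]$ and $\{0\}$. Let $a_{11}=a_{22}=3/4$, $a_{12}=a_{21}=1/4$, $f_2=0$, and

$$
f_1(x_1,y)=\begin{cases}x_1^2/2-3x_1,&y\in\bar{\mathcal R}=[0,1],\\ x_1^2/2+x_1,&\text{otherwise.}\end{cases}
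$$

Then $\eta=L=1$ and $x^*=(1,0)$. Start at $x^*$ with $\alpha=1/2$ and $\tau_k=k+1$. Under the update printed in [1], we have $2\hat v_{1,k}=(1+2^{-k-1})x_{1,k}$, so $x_{1,k}$ alternates between $1$ and $0$.

If the players instead project their query points onto the compact convex set $\bar{\mathcal R}$, Lipschitz continuity on $\bar{\mathcal R}$ suffices. The proof of Lemma 1 still applies, because the projection cannot increase the distance to $\bar x_k$.

## IV. Concluding Remarks

The linear rate of distributed VS-PGR rests on two facts. The exact gradient-response map is a contraction, and $k+1$ averaging steps applied to estimates of size $\mathcal O(k)$ leave an error of size $\mathcal O(k\beta^k)$. The progress made in earlier consensus phases can be ignored. Doing so recovers the gradient-response theorems of [1], and in the distributed case gives a smaller constant and the full centralized range of step sizes.
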